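# Bounds on the Size of ReLU Graph Neural Networks That Match the Weisfeiler–Leman Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of hidden units that a message-passing network with global readout needs in order to match the Weisfeiler–Leman test on all graphs with at most $n$ vertices is determined to be $\Theta(n)$. First, a ReLU layer of constant size is constructed which, repeated $O(n)$ times, matches the test without error. The smallest earlier ReLU construction is randomized, and removing its error by repetition costs $n^3\,\mathrm{polylog}(n)$ units. Second, $n/8-5$ units are shown to be necessary for every activation function, even when affine layers are free. Without the readout, $O(n\log n)$ ReLUs per round of the test are shown to suffice.

## 1. Introduction

Message-passing graph neural networks (GNNs) can distinguish exactly the graphs that the Weisfeiler–Leman (WL) test distinguishes (Xu et al., 2019; Morris et al., 2019). This equivalence does not say how large the network has to be. Grohe (2021) drew attention to the question of size, and Aamand et al. (2022) asked for the simplest GNN that simulates the test.

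The known answers depend strongly on the activation function. With a non-polynomial analytic activation, one unit per round of the test is enough (Amir et al., 2023; Bravo et al., 2024). This gives $O(n)$ units for graphs with $n$ vertices. With the rectified linear unit (ReLU), no network of fixed size captures even two rounds on all graphs (Khalife & Basu, 2023). Aamand et al. (2022) use $\mathrm{polylog}(n)$ ReLUs per round, but their weights are random and the network may fail on some inputs.

In this paper we ask for a single network that is correct on every graph with at most $n$ vertices, and we count its hidden units over all layers. The layers may use a global readout, that is, the sum of the features of all vertices (Barceló et al., 2020). This is the mechanism also known as a virtual node (Gilmer et al., 2017).

Our main result (Theorem 1) is that $O(n)$ ReLUs suffice. The network refines the vertex partition one class at a time. There are fewer than $n$ splits in total, so the difficulty lies in finding the classes that split without inspecting all the others. To this end, each vertex predicts how many of its neighbors fall on each side of a split. Double counting shows that the prediction is exact outside the classes that change within a window of three rounds. All of the work can then be charged to those changes.

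Our second result (Theorem 2) is a matching lower bound for every activation function. Thus ReLU is within a constant factor of the best possible activation for this task. We also improve the upper bound for networks without readout (Theorem 3), although in that model a gap remains.

Section 2 gives the definitions and Section 3 states the results. Section 4 relates them to earlier work. The proofs are in Section 5.

## 2. Preliminaries

Graphs $G=(V,E)$ are finite, nonempty, simple, undirected and unlabeled. For $U\subseteq V$, let $1_U$ be the indicator of $U$ and let $d_U(v)$ be the number of neighbors of $v$ in $U$. Logarithms are in base 2, and $\rho(z)=\max(z,0)$ is the ReLU.

**Definition 1 (WL test).** Let $\chi^0$ be constant, and let $\chi^t(v)$ be the pair formed by $\chi^{t-1}(v)$ and the multiset of colors $\chi^{t-1}(u)$ of the neighbors $u$ of $v$. The test *distinguishes* two graphs if their multisets of colors $\chi^t$ differ for some $t$.

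Let $P_t$ be the partition of $V$ by $\chi^t$. Two vertices of one class of $P_{t-1}$ stay together in $P_t$ if and only if they agree on $d_C$ for every $C\in P_{t-1}$. Once $P_t=P_{t-1}$, the partition no longer changes and is called *stable*. Each $d_C$ is then constant on every class.

A *feedforward network* with activation $\sigma$ has an ordered list of hidden units. Each applies $\sigma$ to an affine function of the inputs and the earlier units. The outputs are affine functions of the inputs and the hidden units.

**Definition 2 (GNN).** A GNN $\mathcal N$ with $L$ layers consists of feedforward networks $f_1,\dots,f_L$. It computes feature vectors $h^0_v=1$ and
$$h_v^t=f_t\Big(h_v^{t-1},\ \sum_{u\sim v}h_u^{t-1},\ \sum_{u\in V}h_u^{t-1}\Big),$$
and outputs $\mathcal N(G)=\sum_{v}h_v^L$. Its hidden units are those of $f_1,\dots,f_L$, counted separately even when layers share weights. It is *without readout* if no $f_t$ uses its third argument.

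**Definition 3 (Completeness).** A GNN is *$n$-complete* if $\mathcal N(G)\neq\mathcal N(G')$ whenever $G$ and $G'$ have at most $n$ vertices and the WL test distinguishes them.

The converse holds for every GNN. If the test does not distinguish two graphs, then by induction $h_v^t$ is the same function of $\chi^t(v)$ in both.

**Definition 4 (Split).** A *split* $(U,B)$ replaces a class $U$ of a partition by $B$ and $U\setminus B$, where $B\subset U$ and $1\le |B|\le |U|/2$.

The following inequality will pay for all the arithmetic in our construction.

**Lemma 1.** Every sequence of splits that starts from a single class of at most $n$ elements satisfies
$$\sum_{(U,B)}\log(1+|B|)\le 2n .$$

*Proof.* Fix $k\ge1$. We claim that a class of size $m\ge k$ and its descendants undergo at most $m/k-1$ splits with $|B|\ge k$. If the first split has parts of sizes $m_1,m_2\ge k$, induction gives the bound $1+(m_1/k-1)+(m_2/k-1)$. Otherwise the first split does not count, and at most one part contributes. This proves the claim.

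Now $\log(1+|B|)$ is at most the number of integers $j\ge0$ with $2^j\le|B|$. The sum is therefore at most $\sum_{j\ge0}n/2^j=2n$. ∎

## 3. Main Results

**Theorem 1.** For every $n$ there is an $n$-complete ReLU GNN with $O(n)$ layers, in which the feature dimension and the number of hidden units per layer are bounded by absolute constants. All layers after the first are identical, and the weights are integers with $O(n\log n)$ bits.

**Theorem 2.** Let $\sigma:\mathbb R\to\mathbb R$ be any function. Every $n$-complete GNN with activation $\sigma$ has at least $n/8-5$ hidden units, regardless of its real weights, its feature dimensions and its number of layers.

Together these theorems determine the optimal size.

**Corollary 1.** Let $\sigma$ be continuous, piecewise linear and not affine. The smallest number of hidden units in an $n$-complete GNN with activation $\sigma$ is $\Theta(n)$.

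*Proof.* Let $z_0$ be a break point of $\sigma$. For bounded $z$ and small $\eta>0$,
$$\sigma(z_0+\eta z)=\sigma(z_0)+\alpha\eta z+\beta\eta\,\rho(z),\qquad \beta\ne0 .$$
The ReLUs of Theorem 1 receive only finitely many values on graphs with at most $n$ vertices. Each can therefore be replaced by one $\sigma$-unit. The lower bound is Theorem 2. ∎

Long weights cannot be avoided in Theorem 1. The WL test identifies almost all graphs (Babai et al., 1980), so an $n$-complete network has $2^{\Omega(n^2)}$ distinct outputs. On the other hand, $O(n)$ layers of constant size with $b$-bit integer weights produce outputs of $O(n(b+\log n))$ bits. Hence $b=\Omega(n)$.

The next theorem concerns networks without readout.

**Theorem 3.** For all $n\ge2$ and $T\ge1$ there is a ReLU GNN without readout, with constant feature dimension and $O(Tn\log n)$ layers and hidden units, that has the following property. If two vertices, in the same graph or in different graphs with at most $n$ vertices each, receive equal final features, then they have the same color $\chi^T$.

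Taking $T=2n$ gives a network with $O(n^2\log n)$ units whose multiset of final features matches the full test. The proof of Theorem 2 shows that $\Omega(n)$ units are needed for this task too. We do not determine the optimal order without readout.

## 4. Comparison with Previous Works

We begin with upper bounds for ReLU. The construction of Xu et al. (2019) relies on universal approximation and may have exponential size. That of Morris et al. (2019) has polynomial size, but its weights depend on the input graph.

Aamand et al. (2022) use $\mathrm{polylog}(n)$ units per round, and hence $n\,\mathrm{polylog}(n)$ units for the full test, with failure probability $1/\mathrm{poly}(n)$. Running $O(n^2)$ independent copies and taking a union bound over all pairs of graphs removes the error, at a cost of $n^2\,\mathrm{polylog}(n)$ units per round. We know of no smaller error-free ReLU construction in the literature, with or without readout. Theorem 3 saves a factor of about $n$ with no readout, and Theorem 1 saves a factor of about $n^2$ with it. Unlike ours, their randomized network needs only $O(\log n)$-bit messages and uses one layer per round.

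Rosenbluth & Grohe (2025) show that a fixed recurrent ReLU network, given the number of vertices, matches the test after polynomially many iterations. Their weights do not depend on $n$. Ours do, and the number of iterations is linear.

We turn to lower bounds. Aamand et al. (2022) prove a logarithmic bound on the number of ReLUs for one isolated round with adversarial inputs, and ask for a bound that starts from the graph itself. Khalife & Basu (2023) show that the size must be unbounded for piecewise polynomial activations. It is also known that the test can take a linear number of rounds (see Kiefer & McKay, 2020). Round counts constrain only the number of layers, whereas Theorem 2 charges nothing for affine layers. It shows in particular that the $O(n)$ analytic units of Amir et al. (2023) and Bravo et al. (2024) are optimal in order.

**Table 1.** Bounds for networks that are correct on all graphs with at most $n$ vertices.

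| | Previous | This paper |
|---|---|---|
| ReLUs, full test, readout allowed | $n^3\,\mathrm{polylog}(n)$, by repetition | $O(n)$ (Theorem 1) |
| ReLUs, $T$ rounds, no readout | $Tn^2\,\mathrm{polylog}(n)$, by repetition | $O(Tn\log n)$ (Theorem 3) |
| Iterations of a constant-size ReLU layer | $\mathrm{poly}(n)$ | $O(n)$, with readout (Theorem 1) |
| Lower bound on hidden units | $\Omega(\log n)$, ReLU, isolated round | $n/8-5$, any activation (Theorem 2) |

Several ingredients of the proofs are classical. Charging a split to its smaller side comes from partition refinement (Hopcroft, 1971; Paige & Tarjan, 1987). Those algorithms find the classes that split by scanning adjacency lists, a step that Lemma 5 replaces here. The identity behind that lemma is a combinatorial form of the short recurrence of Lanczos (1950). Compiling programs into piecewise linear networks is standard (Siegelmann & Sontag, 1995). The graphs in Theorem 2 chain together a variant of the parity gadget of Cai et al. (1992), whose use as a one-way gate goes back to Grohe (1999).

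## 5. Analysis

We first show that a GNN can execute simple programs. We then give a program for the WL test and bound its running time (Proposition 1), which yields Theorem 1. Propositions 2 and 3 yield Theorem 2, and Proposition 4 yields Theorem 3.

**Definition 5 (Program).** A *program* has a constant number of lines and a constant number of integer registers at each vertex, initially zero. All vertices execute the same line at the same time. A line has one of the following forms:

1. set a register to an affine combination of registers, with integer coefficients that may depend on $n$;
2. set $a_v\leftarrow b_v$ at the vertices where $c_v>0$;
3. set $a_v\leftarrow\sum_{u\sim v}b_u$;
4. set $a_v\leftarrow\sum_{u\in V}b_u$;
5. jump to a given line if $c>0$, where $c$ has the same value at all vertices.

A halted program stays on its last line. The *trace* of a run lists, for each step, the current line and the sum over $V$ of each register.

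Sets of vertices are stored as indicators. Boolean operations, comparisons, cardinalities, emptiness tests and the counts $d_U$ each take $O(1)$ steps.

**Lemma 2.** Suppose that, on all graphs with at most $n$ vertices, a program halts within $L$ steps and its registers and coefficients are bounded in absolute value by an integer $R\ge n$. Then there is a ReLU GNN with $L+2$ layers whose output determines the trace. Its layers have constant size and are identical after the first. Its weights are integers with $O(\log R)$ bits.

*Proof.* The feature of a vertex consists of its registers and one bit per line, marking the current line. The first layer produces the initial state.

For an integer $c$, a bit $e$, and a number $b$ with $|b|\le R'$, we have
$$[c>0]=\rho(c)-\rho(c-1),\qquad eb=\rho\big(b-R'(1-e)\big)-\rho\big(-b-R'(1-e)\big). \tag{1}$$
Using (1) with a suitable $R'=O(R^2)$, a layer computes for each line the state that this line would produce. It multiplies that state by the bit of the line and adds the results. This executes one step with $O(1)$ ReLUs.

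Let $h_1,\dots,h_k$ be the coordinates defined so far, and let $\Gamma=2nR+1$. Add a coordinate $Z$, initially zero, with the affine update
$$Z\leftarrow\Gamma^kZ+\sum_{i=1}^k\Gamma^{i-1}h_i .$$
The sums over $V$ of the coordinates $h_i$ at successive steps are integers in $[-nR,nR]$. They are therefore the digits of $\sum_vZ_v$ in balanced base $\Gamma$, and they determine the trace. ∎

From now on $K=2n+1$. Our program maintains a partition of $V$. Every class has a *name*, a power of $K$ stored at all its vertices, and different classes have different names.

**Lemma 3.** A program can perform the following operations.

(a) $\mathrm{Pick}(F)$: given a nonempty set $F$, find in $O(1)$ steps the class of largest name among those that meet $F$.

(b) Given registers $a\ge0$, $b\ge1$ and $x$, compute $\lfloor a_v/b_v\rfloor\,x_v$ at all vertices in $O(\log(2+Q))$ steps, where $Q=\max_v\lfloor a_v/b_v\rfloor$.

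*Proof.* (a) Let $\Sigma=\sum_{v\in F}\mathrm{name}_v$. Since $|F|<K$, the required class is
$$\{v:\ \mathrm{name}_v\le\Sigma<K\cdot\mathrm{name}_v\}.$$

(b) Double $b$ at all vertices until $b'=2^jb$ exceeds $a$ everywhere. This takes $j=O(\log(2+Q))$ doublings. Set $o=0$ and repeat the following $j$ times: double $a$ and $o$, and wherever $a\ge b'$, subtract $b'$ from $a$ and add $x$ to $o$. After $i$ repetitions $o=\lfloor 2^ia/b'\rfloor x$, where $a$ denotes the original value. Take $i=j$. ∎

### The refinement program

Besides the names, the program uses a current key $x$, a next key $y$, and auxiliary registers $m$ and $w$.

Given a class $U$ and a nonempty proper subset $B$, the procedure $\mathrm{Split}(U,B)$ first replaces $B$ by $U\setminus B$ if $|B|>|U|/2$. It then gives $B$ the next unused power of $K$ as its name. Finally, at every vertex $v\in V$ it computes the *residual*
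$$r(v)=d_B(v)-\Big\lfloor\frac{|B|}{|U|}\,d_U(v)+\frac12\Big\rfloor \tag{2}$$
and sets $y_v\leftarrow Ky_v+r(v)$.

The number $|B|\,d_U(v)$ is the neighbor sum of the register $|B|\,1_U$. The rounded term in (2) is at most $|B|$. It is obtained from Lemma 3(b) with numerator $2|B|d_U+|U|$, denominator $2|U|$ and factor $1$. Hence $\mathrm{Split}$ takes $O(\log(1+|B|))$ steps.

Since $|r(v)|\le n$, the residuals appended to $y_v$ are its digits in balanced base $K$.

The program starts from the partition $\{V\}$, with name $1$ and $y_v=d_V(v)$. It then runs *phases* $t=1,2,\dots$ until a phase makes no split. A phase consists of four steps.

1. Set $x\leftarrow y$, $y\leftarrow0$, $m\leftarrow0$ and $F\leftarrow\{v:x_v\ne0\}$.
2. Set $F'\leftarrow F$. While $F'\neq\emptyset$:
   - let $U=\mathrm{Pick}(F')$, and set $F'\leftarrow F'\setminus U$;
   - set $m\leftarrow|U\cap F|$ on $U\cap F$;
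   - if $U\not\subseteq F$, call $\mathrm{Split}(U,U\cap F)$.
3. Compute $w\leftarrow mx$ at all vertices at once, by Lemma 3(b).
4. Set $F'\leftarrow F$. While $F'\ne\emptyset$:
   - let $U=\mathrm{Pick}(F')$ and $B=\{v\in U:\ w_v>\sum_{u\in U}x_u\}$;
   - if $B=\emptyset$, set $F'\leftarrow F'\setminus U$;
   - otherwise call $\mathrm{Split}(U,B)$, after which $B$ denotes the smaller side. Compute $|B|x$ by Lemma 3(b). Set $w\leftarrow|B|x$ on $B$ and $w\leftarrow w-|B|x$ on $U\setminus B$.

For instance, a vertex adjacent to all of $U$ has residual zero, however $U$ is split. A split may thus affect the neighbor counts of many classes without causing any of them to be inspected.

**Lemma 4.** The partition after phase $t$ is $P_t$.

*Proof.* After Step 2, the set $F$ is a union of classes and $x=0$ outside $F$. Throughout Step 4, the set $F'$ is a union of classes, and $w=|U|x$ on each class $U\subseteq F'$. The set $B$ selected in Step 4 therefore consists of the vertices where $x$ exceeds its mean over $U$. It is a proper subset of $U$, and it is empty exactly when $x$ is constant on $U$.

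No split separates two vertices with equal keys. A phase thus terminates, and it refines the partition exactly by the value of $x$. For $t=1$ the key is the degree, which gives $P_1$.

Let $t\ge2$, and let $v,v'$ lie in one class of $P_{t-1}$. They agree on $d_C$ for every $C\in P_{t-2}$. Go through the splits $(U,B)$ of phase $t-1$ in order. If $d_U(v)=d_U(v')$, then by (2) their residuals agree if and only if $d_B(v)=d_B(v')$, and in that case they also agree on $d_{U\setminus B}$.

By induction, $v$ and $v'$ have equal keys in phase $t$ if and only if they agree on $d_C$ for every class $C$ that occurs during phase $t-1$. These classes include those of $P_{t-1}$ and are unions of them. The condition is therefore exactly that $v,v'$ stay together in $P_t$. ∎

Let $F_t$ be the set $F$ of phase $t$. It is a union of classes of $P_t$, and we write $q_t$ for their number. For $t\ge3$, let $\mathcal S_t$ be the set of splits made in phases $t-2$, $t-1$ and $t$, and put
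$$s_t=\sum_{(U,B)\in\mathcal S_t}|B| .$$
The next lemma is the main step.

**Lemma 5.** For $t\ge3$ we have $q_t\le2|\mathcal S_t|$ and $|F_t|\le4s_t^3$.

*Proof.* Let $C\in P_t$ be contained in $F_t$, and let $C^+$ be the class of $P_{t-3}$ that contains $C$. The key is a nonzero constant on $C$. Hence some split $(U,B)$ of phase $t-1$ has the same nonzero residual at all vertices of $C$. Define
$$e(v)=d_B(v)-\frac{|B|}{|U|}\,d_U(v).$$
We have $|e|\le|B|$ and $|e-r|\le1/2$ everywhere. On $C$, therefore, $e$ has constant sign and $|e|\ge1/2$.

The set $U$ lies inside one class of $P_{t-2}$, so all its vertices have the same number $c$ of neighbors in $C^+$. Counting adjacent pairs from both sides gives
$$\sum_{v\in C^+}e(v)=\sum_{u\in B}d_{C^+}(u)-\frac{|B|}{|U|}\sum_{u\in U}d_{C^+}(u)=c|B|-c|B|=0 .$$
It follows that
$$\frac{|C|}{2}\le|B|\cdot|C^+\setminus C| . \tag{3}$$
In particular $C\ne C^+$. So $C$ is one of the two parts produced by some split in $\mathcal S_t$, which proves $q_t\le2|\mathcal S_t|$.

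Now follow the splits that lead from $C^+$ to $C$. If $C$ lies on the smaller side of one of them, then $|C|\le s_t$. Otherwise $C^+\setminus C$ is a union of smaller sides, so $|C^+\setminus C|\le s_t$, and (3) gives $|C|\le2s_t^2$. Since $q_t\le2s_t$, we obtain $|F_t|\le4s_t^3$. ∎

**Proposition 1.** On a graph with at most $n$ vertices, the program reaches the stable partition in $O(n)$ steps. Its registers are bounded by $2^{O(n\log n)}$.

*Proof.* Each call to $\mathrm{Split}$, together with the rest of its loop iteration, takes $O(\log(1+|B|))$ steps. By Lemma 1 these costs add up to $O(n)$.

Consider the remaining cost of phase $t$. Step 2 has one iteration for each class of $P_{t-1}$ that meets $F_t$, hence at most $q_t$. Step 4 has exactly $q_t$ iterations without a split. In Step 3 we have $m\le|F_t|$. The remaining cost is thus
$$O\big(q_t+\log(2+|F_t|)\big). \tag{4}$$
For $t\le2$ this is $O(n)$.

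For $t\ge3$, let $\Lambda_t=\sum_{(U,B)\in\mathcal S_t}\log(1+|B|)$. Then $|\mathcal S_t|\le\Lambda_t$ and
$$1+s_t\le\prod_{(U,B)\in\mathcal S_t}(1+|B|)=2^{\Lambda_t}.$$
By Lemma 5, the cost (4) is $O(1+\Lambda_t)$. Each split belongs to at most three of the sets $\mathcal S_t$, so $\sum_t\Lambda_t\le6n$ by Lemma 1. There are at most $n$ phases, and the time bound follows. The final partition is stable by Lemma 4.

There are fewer than $n$ splits, so names and keys are at most $K^n$ in absolute value. Every other register is bounded by $K^n\,\mathrm{poly}(n)$. ∎

### Proof of Theorem 1

Let $C_1,\dots,C_q$ be the stable classes in decreasing order of name. Using $\mathrm{Pick}$, append two passes over these classes to the program. The first starts from $z=0$ and sets $z\leftarrow Kz+d_{C_j}$ for $j=1,\dots,q$. The second forms the registers $1_{C_i}$ and $z1_{C_i}$ for $i=1,\dots,q$. Both passes take $O(n)$ steps and respect the register bound of Proposition 1.

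The register $z$ is constant on $C_i$. Its base-$K$ digits there are the numbers $D_{ij}$ of neighbors that a vertex of $C_i$ has in $C_j$. The trace therefore determines $q$, the sizes $|C_i|$ and the matrix $D$.

Suppose that two graphs, with classes $C_i$ and $C_i'$, give the same data. By induction on $t$, the color $\chi^t$ is constant on each $C_i\cup C_i'$. Since $|C_i|=|C_i'|$, the WL test does not distinguish the graphs. Hence the GNN given by Lemma 2 is $n$-complete, and it has the stated size and weights. ∎

### The graphs for the lower bound

Fix $m\ge2$. We define two graphs $G_+$ and $G_-$ on the same vertex set. For $0\le j\le2m$, *level* $j$ consists of the four vertices $(j,a,b)$ with $a,b\in\{\pm1\}$. For odd $j$, the vertex $(j,a,b)$ is adjacent to
$$(j-1,\epsilon_ja,+),\qquad(j-1,b,-),\qquad(j+1,ab,+),\qquad(j+1,ab,-).$$
Here $\epsilon_j=+1$ for $j<2m-1$, and $\epsilon_{2m-1}=\epsilon$ in $G_\epsilon$.

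We also attach four leaves to each vertex $(0,+,b)$, three leaves to each $(0,-,b)$, and one leaf to each $(2m,+,b)$. Each graph has $8m+20$ vertices. The degrees are 6 and 5 on level $0$, 3 and 2 on level $2m$, and 4 on all other levels.

**Proposition 2.** The WL test distinguishes $G_+$ and $G_-$.

*Proof.* In the disjoint union of the two graphs, call a set *definable* if it is a union of stable classes. Definable sets are closed under Boolean operations. If $U$ is definable, so is $\{v:d_U(v)=k\}$ for every $k$.

The set of leaves and level $0$ are definable by their degrees. Every level is then definable by its distance from level $0$.

For even $j$, let $M_j$ consist of the vertices $(j,+,b)$ of both graphs. The set $M_0$ is definable by its degree. Suppose that $M_j$ is definable and $j\le2m-2$. The vertex $(j+1,a,b)$ has an even number of neighbors in $M_j$ if and only if $ab=\epsilon_{j+1}$. The neighbors of these vertices on level $j+2$ are the vertices $(j+2,\epsilon_{j+1},\pm)$, which thus form a definable set.

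By induction, the set consisting of $(2m,+,\pm)$ in $G_+$ and $(2m,-,\pm)$ in $G_-$ is definable. Its vertices have degree 3 in $G_+$ and degree 2 in $G_-$. Some color therefore occurs in only one of the graphs. ∎

**Proposition 3.** A GNN with at most $m-2$ hidden units and any activation function gives every vertex the same features in $G_+$ as in $G_-$.

*Proof.* For $0\le k\le m-2$, let $E_k$ be the vector space of real functions $g$ on the common vertex set such that:

- on level $2k+1$, $g$ has the form $\alpha+\beta a+\gamma b$;
- on each of the levels $2k+2,\dots,2m-2$, $g$ is constant;
- on level $2m-1$, $g$ depends only on $ab$;
- on level $2m$, $g$ depends only on $a$, and $g$ agrees on the two leaves attached to that level.

There is no condition on the remaining vertices. Each $E_k$ contains the constants. If $k<m-2$ and $g\in E_k$, then both $g$ and $\sigma\circ g$ lie in $E_{k+1}$.

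Let $A_\pm$ be the two adjacency operators. We claim that
$$A_+g=A_-g\in E_k\qquad\text{for all }g\in E_k. \tag{5}$$
A level on which $g$ is constant contributes a constant, independent of $\epsilon$, to each adjacent level. The other relevant contributions are the following.

- Level $2k$ contributes $g(2k,a,+)+g(2k,b,-)$ to $(2k+1,a,b)$. This has the required form.
- Level $2k+1$ contributes $2\alpha$ to each vertex of level $2k+2$, because its two neighbors there have coordinates $(a,b)$ and $(-a,-b)$.
- Each vertex of level $2m-2$ has one neighbor with $ab=1$ and one with $ab=-1$ on level $2m-1$, in both graphs. Their contribution is a constant independent of $\epsilon$.
- The edges among the last two levels and their leaves do not depend on $\epsilon$, and they preserve the last two conditions.

This proves (5).

Now list all scalar quantities of the network in an order in which they can be computed. We claim that, after $i$ hidden units have been evaluated, every quantity so far is the same function on both graphs and lies in $E_i$. This holds for the initial feature. Affine combinations and readouts preserve it, and so do neighbor sums by (5). A hidden unit increases $i$ by one. Since $i\le m-2$ throughout, the proposition follows. ∎

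### Proof of Theorem 2

The claim is trivial for $n\le40$. Otherwise take $m=\lfloor(n-20)/8\rfloor\ge2$. By Propositions 2 and 3, an $n$-complete network has at least $m-1\ge n/8-5$ hidden units. ∎

### Networks without readout

Without readout, distant vertices cannot quickly compare their keys. It is enough to separate vertices that have a common neighbor. Put $M=n^4+1$.

**Proposition 4.** There is a fixed sequence of $O(n\log n)$ instructions of forms 1–3, on a constant number of registers, with the following property. Given integer keys $x_v$ on a graph with at most $n$ vertices, it computes *stamps* $s_v\in\{M^0,\dots,M^n\}$ such that vertices with a common neighbor and equal stamps have equal keys.

*Proof.* Let $A$ be the adjacency matrix and $H=A^2$. We maintain the register
$$\ell_u=\sum_{u':\,s_{u'}=s_u}H_{uu'}(x_u-x_{u'}). \tag{6}$$
For a set $B$, define
$$\lambda^B_u=\sum_{u'\in B}H_{uu'}(x_u-x_{u'})=x_u\,(H1_B)_u-\big(H(x1_B)\big)_u .$$
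The multiplier $(H1_B)_u$ is at most $n^2$. We can therefore compute $\lambda^B$ in $O(\log n)$ instructions by the method of Lemma 3(b), with $j=\lceil\log(n^2+1)\rceil$ fixed in advance.

Start with $s=1$ and $\ell=\lambda^V$. For $i=1,\dots,n$, let
$$W=\{u:\ell_u>0\},\qquad B=\big\{u\in W:\ \big(A^4(s1_W)\big)_u<Ms_u\big\}.$$
The row sums of $A^4$ are less than $M$. So a vertex $u\in W$ belongs to $B$ exactly when no walk of length four joins it to a vertex of $W$ with a larger stamp. Two vertices of $B$ joined by a walk of length four thus have the same stamp. The same holds for length two, since such a walk can be extended by going back and forth.

Consequently, for each $u$, all vertices $u'\in B$ with $H_{uu'}>0$ share one stamp. Such vertices exist and have the stamp $s_u$ if and only if
$$s_u\le\big(H(s1_B)\big)_u<Ms_u. \tag{7}$$
At each $u\notin B$ that satisfies (7), subtract $\lambda^B_u$ from $\ell_u$. At each $u\in B$, set $\ell_u\leftarrow\lambda^B_u$ and $s_u\leftarrow M^i$. These updates preserve (6).

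To prove that $n$ iterations suffice, join $u$ and $u'$ when $H_{uu'}>0$ and $s_u=s_{u'}$, and call the connected components *cells*. An iteration never joins a new pair. Since $H$ is symmetric, $\ell$ sums to zero on every cell.

If $W\ne\emptyset$, a vertex of $W$ with the largest stamp belongs to $B$. Its cell also contains a vertex outside $W$, so the iteration cuts this cell. The number of cells can increase at most $n-1$ times, and nothing changes once $W=\emptyset$. Hence $W=\emptyset$ at the end.

The zero sums then give $\ell=0$, and
$$0=\sum_ux_u\ell_u=\frac12\sum_{u,u':\,s_u=s_{u'}}H_{uu'}(x_u-x_{u'})^2 .$$
Every term on the right vanishes, which is the claim. ∎

### Proof of Theorem 3

We maintain nonnegative integer keys such that, after round $t$, the key $x_v$ determines $\chi^t(v)$ across all graphs with at most $n$ vertices. Initially $x=1$.

In each round, apply Proposition 4 and put $S_i=\{u:s_u=M^i\}$. The new key of $v$ is the integer whose digits are $x_v$ followed by the pairs
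$$d_{S_i}(v),\qquad\sum_{u\sim v,\ u\in S_i}x_u\qquad(i=0,\dots,n).$$
The base is chosen larger than every digit that occurs in this round on the finitely many graphs under consideration. Forming the key takes $O(n)$ instructions.

All neighbors of $v$ in $S_i$ have the same key. The new key therefore determines $x_v$ and the multiset of keys of the neighbors of $v$, and hence the next color of $v$.

The $T$ rounds form a fixed sequence of $O(Tn\log n)$ instructions of forms 1–3. By (1), each instruction is a layer with $O(1)$ ReLUs and no readout. ∎
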